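# Limits of Scalable Plug-and-Play ADMM: An Exact Error Floor and a Dimension Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental plug-and-play ADMM (IPA) handles large datasets by replacing the proximal operator of the data-fidelity term with that of a single block. Its guarantee contains an error term that does not decay. This work determines how much of that error *any* algorithm can remove when the blocks are numerous and the proximal operator of each is evaluated at most $r$ times. For $L$-Lipschitz blocks and penalty parameter $\gamma$, the minimax squared fixed-point residual in high dimension tends to exactly $\gamma^2L^2/(1+4\theta_r^2)$, where $\theta_r$ is Nesterov's sequence. For $r=1$ this is $\gamma^2L^2/5$. The lower bound allows randomization, unlimited memory, and unlimited use of the denoiser. A variant of IPA that stores a constant number of vectors attains it. We also find a sharp threshold in every fixed dimension $n$: the error can be driven to zero as the number of blocks grows if and only if $r>n/2$.

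## I. Introduction

Plug-and-play (PnP) methods solve inverse problems by alternating a data-consistency step with a denoiser [2], [3]. The data-consistency step of PnP-ADMM involves all measurements at once. Sun, Wu, Xu, Wohlberg, and Kamilov [1] proposed IPA, which uses only one of $b$ data blocks in each iteration. Their guarantee is independent of $b$, but it holds up to an additive error controlled by the penalty parameter $\gamma$. As they observe, $\gamma$ also determines the PnP solution, so reducing it changes the problem being solved. It is therefore natural to ask whether a better use of the same proximal evaluations would remove the error.

We show that it would not, and we compute the part that must remain. Consider all randomized algorithms that evaluate the proximal operator of each block at most $r$ times. Our first result is a lower bound on their residual that does not vanish as $b\to\infty$. Our second is an algorithm that matches this bound, including its constant. Under the i.i.d. sampling of [1], the two results give a staircase: the best accuracy stays constant until about $b^{1/2}$ iterations, drops there, and drops again at $b^{2/3}$, $b^{3/4}$, and so on. Our third result concerns a fixed dimension $n$. If $r\le n/2$, there are two populations of blocks with different PnP solutions whose answers have exactly the same distribution. If $r>n/2$, the error floor disappears.

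## II. Background

Let $g=\frac1b\sum_{i=1}^b g_i$ be a convex data-fidelity term on $\mathbb R^n$, and let $\mathsf D$ be a denoiser with residual $\mathsf N:=\mathsf I-\mathsf D$. Write
$$\mathrm{prox}_{\tau h}(w):=\arg\min_x\{\tfrac12\|x-w\|^2+\tau h(x)\},\qquad \mathsf G:=\mathrm{prox}_{\gamma g},\qquad \mathsf G_i:=\mathrm{prox}_{\gamma g_i}.$$
PnP-ADMM is equivalent to the iteration $v^k=v^{k-1}-\mathsf S(v^{k-1})$, where
$$\mathsf S:=\mathsf D-\mathsf G(2\mathsf D-\mathsf I).$$
Its solutions are the images $\mathsf D(v)$ with $\mathsf S(v)=0$. IPA substitutes a random $\mathsf G_i$ for $\mathsf G$. For $L$-Lipschitz blocks, a firmly nonexpansive denoiser, and iterates within distance $R$ of the solutions, [1, Theorem 1] states that
$$\mathbb E\Big[\frac1t\sum_{k=1}^t\|\mathsf S(v^k)\|^2\Big]\le\frac{(R+2\gamma L)^2}{t}+\max\{\gamma,\gamma^2\}(4LR+12L^2).\tag{1}$$
Stochastic PnP methods based on gradients are studied in [4], [5].

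The bias caused by averaging proximal operators is well known, both for the proximal average [6] and in federated optimization [7], [8]. Those results concern particular update rules. Ryu [9] and Malitsky and Tam [10] bound the memory of exact splitting schemes that have a fixed linear structure.

The closest general lower bounds are those of Woodworth and Srebro [11]. For deterministic methods on strongly convex sums, they give an objective error of order $1/r^2$ after $r$ passes. For randomized methods their bounds vanish as $b\to\infty$. This is unavoidable in their model, which supplies subgradients and arbitrarily small penalties. For a single function, Jang, Das Gupta, and Ryu [14] proved the exact optimality of Güler's accelerated proximal method [12], using its analysis in [13]. The quantity $4\theta_r^2$ below originates there. To our knowledge, neither a non-vanishing floor for all randomized methods nor the threshold $n/2$ has been established before.

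Our proofs borrow several tools. The first lower bound uses a maximum of affine functions as in [15], hidden by random rotations as in [11]. The algorithm combines Güler's method with linearized stochastic ADMM [16]. The second lower bound uses a classical way of producing distinct measures with equal projections; see [17].

## III. Incremental Methods with $r$ Calls per Block

Fix $r\ge1$ and a set $\Lambda\subset(0,\infty)$ of permitted penalties. An *$r$-call method* is a randomized algorithm, with measurable rules, that makes a bounded number of adaptive calls and then outputs $\hat v\in\mathbb R^n$. A call returns either $\mathsf D(w)$ or $\mathrm{prox}_{\tau g_i}(w)$, for any chosen $w$, $i$, and $\tau\in\Lambda$. Whatever the answers, no block is called more than $r$ times. The order of the blocks, the memory, and the bound on the number of denoiser calls are unrestricted.

The operators used by IPA correspond to $\Lambda=\{\gamma\}$. Examples of $r$-call methods include $r$ epochs of IPA or minibatch IPA, and $r$ iterations of consensus ADMM with one dual variable per block. The target $\mathsf S$ is always defined with $\gamma$.

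Let $\lambda>0$ denote the smallest permitted penalty, and set
$$\theta_0:=0,\qquad \theta_j:=\frac{1+\sqrt{1+4\theta_{j-1}^2}}2,\qquad c:=\frac{\lambda}{4\theta_r^2\gamma}.$$
Thus $\theta_j^2-\theta_j=\theta_{j-1}^2$. Algorithm 1 converts $r$ calls to one block into an approximate subgradient. It is Güler's method applied to a dual problem.

> **Algorithm 1: Probe$(i,z)$**
>
> Set $u_0=q_0=0$. For $j=1,\dots,r$:
>
> 1. $y_j\leftarrow(1-1/\theta_j)u_{j-1}+q_{j-1}/\theta_j$
> 2. $d_j\leftarrow\mathrm{prox}_{\lambda g_i}(z+\lambda y_j)-z$
> 3. $u_j\leftarrow y_j-d_j/\lambda$ and $q_j\leftarrow q_{j-1}-2\theta_jd_j/\lambda$
>
> Return $(u_r,q_r)$.

Algorithm 2 changes the data step of IPA and adds a final correction, which our analysis uses to reach the exact constant.

> **Algorithm 2: Corrected IPA**
>
> Set $v^0=z^0=0$ and $x^0=s^0=\mathsf D(0)$. For $k=1,\dots,t$:
>
> 1. Draw $i_k$ uniformly and independently, and set $(u^k,q^k)\leftarrow$ Probe$(i_k,z^{k-1})$
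> 2. $z^k\leftarrow(x^{k-1}+s^{k-1}+\sqrt t\,z^{k-1}-\gamma u^k)/(1+\sqrt t)$
> 3. $v^k\leftarrow z^k-s^{k-1}$ and $x^k\leftarrow\mathsf D(v^k)$
> 4. $s^k\leftarrow s^{k-1}+x^k-z^k$
>
> Let $\bar v$ and $\bar q$ be the averages of $v^k$ and $q^k$ over $1\le k\le t$. Return $\hat v$ with $\|\eta(\hat v)\|\le R/\sqrt t$, where
> $$\eta(v):=v+2c(\mathsf N(v)+\gamma\bar q)-\bar v.$$

Here $R$ bounds the norm of the denoiser's output. The last step needs no data. The map $v\mapsto v-\eta(v)/(1+2c)$ is a contraction with factor $2c/(1+2c)$, and $\|\eta\|\le2cR$ at the point $(\bar v-2c\gamma\bar q)/(1+2c)$. For fixed $c$, iterating from this point gives $\hat v$ after $O(\log t)$ denoiser calls.

## IV. Theoretical Analysis

### A. Assumptions and the Scale of the Residual

Fix $\gamma,L>0$ and $R\ge2\gamma L$.

**Assumption 1.** Each $g_i:\mathbb R^n\to\mathbb R$ is convex and $L$-Lipschitz.

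**Assumption 2.** The denoiser is firmly nonexpansive, that is, $\langle\mathsf Dv-\mathsf Dw,\mathsf Nv-\mathsf Nw\rangle\ge0$ for all $v,w$. Moreover, $\|\mathsf D(v)\|\le R$ for all $v$.

The optimality condition for $\mathsf G$ gives, for every $v$,
$$\mathsf S(v)=\mathsf N(v)+\gamma u',\qquad u'\in\partial g(z'),\qquad z':=\mathsf D(v)-\mathsf S(v).\tag{2}$$
Hence $\|v-\mathsf S(v)\|\le R+\gamma L$, and $\mathsf S$ has a zero by Brouwer's theorem. All the assumptions behind (1) therefore hold, with $2R$ in place of $R$.

By (2), every fixed point of $\mathsf D$ satisfies $\|\mathsf S\|^2\le\gamma^2L^2$. This accuracy requires no data at all, so an error floor should be measured as a fraction of $\gamma^2L^2$. Define
$$\mathcal E_r(n,b,\Lambda):=\inf_{r\text{-call methods}}\ \sup_{g_1,\dots,g_b,\mathsf D}\ \mathbb E\|\mathsf S(\hat v)\|^2,$$
where the supremum is over instances satisfying Assumptions 1 and 2.

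Both of our lower bounds use one denoiser $\mathsf D_0$, which projects $v/2$ onto the ball of radius $R$. It is the proximal operator of $\frac12\|\cdot\|^2$ restricted to that ball. Let $x^*:=\mathsf G(0)$, so that $\|x^*\|\le\gamma L$. If $\|v\|\le2R$, then $\mathsf S(v)=v/2-x^*$. Otherwise, (2) gives $\|\mathsf S(v)\|>R-\gamma L\ge\|x^*\|$. Thus $x^*$ is the unique PnP solution, and
$$\|\mathsf S(\hat v)\|\ge\|\hat x-x^*\|,\qquad \hat x:=\tfrac12\hat v\,\mathbf 1\{\|\hat v\|\le2R\}.\tag{3}$$
Our proofs bound the error of an arbitrary estimate $\hat x$. They therefore also apply to the error of the reconstructed image.

### B. The Exact Error Floor

Define
$$\Phi_r:=\frac{\gamma^2L^2}{1+4\theta_r^2\gamma/\lambda}=\frac{c}{1+c}\,\gamma^2L^2.$$

**Theorem 1.** *For every $\varepsilon>0$ there is $C=C(\varepsilon,r,\gamma/\lambda)$ such that, whenever $b\ge C$ and $n\ge C\log b$,*
$$\mathcal E_r(n,b,[\lambda,\infty))\ge(1-\varepsilon)\Phi_r.$$

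The number of blocks may thus be exponential in the dimension. The matching upper bound holds for all $n$ and $b$, including denoisers that are not proximal operators.

**Theorem 2.** *Under Assumptions 1 and 2, the output of Algorithm 2 with $t\ge36$ satisfies*
$$\mathbb E\|\mathsf S(\hat v)\|^2\le\Phi_r+\frac{10R^2}{\sqrt t}.$$

To cover the sampling rule in (1), define a *sampled method* as follows. In each of $t$ iterations it receives an i.i.d. uniform index and makes at most one call to that block. Its memory and its use of the denoiser are unrestricted.

**Corollary 1.** *Let $\min\Lambda=\lambda$, and let $b\to\infty$ with $n/\log b\to\infty$.*

*(a) $\mathcal E_r(n,b,\Lambda)\to\Phi_r$.*

*(b) If $t=\lfloor b^\alpha\rfloor$ with $1-\frac1r<\alpha<1-\frac1{r+1}$, then the minimax value of $\mathbb E\|\mathsf S(\hat v)\|^2$ over sampled methods tends to $\Phi_r$.*

**Table I.** The floor for the operators of IPA ($\lambda=\gamma$).

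| Calls per block $r$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Range of $\alpha$ | $(0,\frac12)$ | $(\frac12,\frac23)$ | $(\frac23,\frac34)$ | $(\frac34,\frac45)$ |
| $\Phi_r/(\gamma L)^2$ | $1/5$ | $\approx0.087$ | $\approx0.049$ | $\approx0.032$ |

Corollary 1(b) and Theorem 2 settle how far a guarantee such as (1) can be improved. Suppose a sampled method using the operators $\mathsf G_i$ has a bound that is independent of $n$ and $b$. Then that bound is at least $\gamma^2L^2/5$ for every $t$, and Algorithm 2 with $r=1$ attains this value as $t\to\infty$. Reducing $\gamma$ does not change the fraction $1/5$. Lowering it requires repeated calls to the same block, or a block penalty $\lambda$ smaller than the $\gamma$ that defines the solution.

### C. The Dimension Threshold

Theorem 1 hides directions in a space whose dimension grows with $b$. In a fixed dimension, an algorithm with enough blocks can sample every region as densely as it wishes. One might then expect a single call per block to suffice. This is true only for $n=1$.

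**Theorem 3.** *Fix $n,r\ge1$.*

*(a) If $r\le n/2$, then $\liminf_{b\to\infty}\mathcal E_r(n,b,\{\gamma\})>0$.*

*(b) If $r>n/2$, then $\lim_{b\to\infty}\mathcal E_r(n,b,\{\gamma\})=0$.*

The threshold is about half of the $n+1$ calls needed to estimate the Jacobian of $\mathsf G_i$ by finite differences. The average $g$ can be recovered from expectations of Jacobian minors of order $n-1$. Because the Jacobian is symmetric, each finite difference accounts for two degrees of such a polynomial.

## V. A Worked Example

The construction behind Theorem 1 is simple for $r=1$. Take $\gamma=\lambda=1$ and $L=\sqrt5$. Let $e$ be a unit vector shared by all blocks, and let $e_1,\dots,e_b$ be independent uniform unit vectors orthogonal to it. Set
$$g_i(x)=\max_{\|u\|\le\sqrt5}\Big\{\langle u,x\rangle-\max\{2+\langle e_i,u\rangle,\ 1+\langle e,u\rangle\}\Big\}.$$
At a query orthogonal to $e_i$ and $e$, deleting the second affine piece does not change the answer. For instance, $\mathsf G_i(0)=e_i$. A first call thus reveals the private direction $e_i$ and conceals $e$.

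On the other hand, $-e-2e_i\in\partial g_i(e)$. The private directions cancel in the average, so $x^*\approx e$. An algorithm that does not know $e$ incurs a squared error of about $1=\gamma^2L^2/5$. Appendix A extends this example to $r$ calls and adds the slack needed for nearly orthogonal queries.

## VI. Conclusion

An error floor is inherent in the information that IPA uses. With $r$ calls per block, its value in high dimension is exactly $\Phi_r$, and a variant of IPA attains it. In a fixed dimension, it vanishes exactly when $r>n/2$. These are worst-case statements over Lipschitz convex blocks, and particular measurement models may have smaller floors. Theorem 3 is qualitative. The size of the floor for fixed $n\ge2r$ and the rate of convergence for $n<2r$ remain open.

## Appendix

Appendix A proves Theorem 1. Appendix B proves Theorem 2 and Corollary 1. Appendices C and D prove the two parts of Theorem 3. We use standard facts about conjugates, subdifferentials, and Moreau envelopes from [18].

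### A. The Lower Bound in High Dimension

#### 1) Proof of Theorem 1

Fix $\mu\in(0,\lambda)$ and put
$$\beta:=\frac{L}{\sqrt{1+4\theta_r^2\gamma/\mu}},\qquad H_{r+1}:=\gamma\beta^2,\qquad\omega_{r+1}:=\gamma\beta.$$
For $k=r,\dots,1$, define
$$H_k:=\frac{2\theta_k}{2\theta_k-1}H_{k+1},\qquad\omega_k:=\sqrt{\mu(H_k-H_{k+1})}.$$
Let $\beta_k:=H_k/\omega_k$, so that $\beta_{r+1}=\beta$ and $\beta_k^2=2\theta_kH_k/\mu$ for $k\le r$. Since $(4\theta_{k-1}^2+2\theta_k)H_k=4\theta_k^2H_{k+1}$, induction gives $\sum_{l\le k}\beta_l^2=4\theta_k^2H_{k+1}/\mu$ for $k\le r$. Consequently,
$$\sum_{l=1}^{r+1}\beta_l^2=L^2.\tag{4}$$

*The instance.* Split $\mathbb R^n$ into orthogonal subspaces $V$ and $W$, each of dimension at least $\lfloor n/2\rfloor$. Draw a uniform unit vector $e\in V$. Independently for each block, draw a uniform orthonormal frame $e_{i,1},\dots,e_{i,r}$ in $W$, and set $e_{i,r+1}:=e$. For $1\le k\le r+1$, let
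$$F_{i,k}(u):=\max_{l\le k}\{H_l+\omega_l\langle e_{i,l},u\rangle\},\qquad g_{i,k}(x):=\max_{\|u\|\le L}\{\langle u,x\rangle-F_{i,k}(u)\}.$$
The blocks are $g_i:=g_{i,r+1}$, which are convex and $L$-Lipschitz. The denoiser is $\mathsf D_0$.

*The solution.* Let $x^\circ:=\gamma\beta e$ and $u_i:=-\sum_{l\le r+1}\beta_le_{i,l}$. Then $F_{i,r+1}(u_i)=0$, and $\|u_i\|=L$ by (4). Hence $g_i(x)\ge\langle u_i,x\rangle$ for all $x$. Keeping only the last piece of $F_{i,r+1}$ gives
$$g_i(x^\circ)\le-H_{r+1}=\langle u_i,x^\circ\rangle.$$
Therefore $u_i\in\partial g_i(x^\circ)$. With $\zeta:=\frac1b\sum_i\sum_{l\le r}\beta_le_{i,l}$, it follows that $x^\circ=\mathsf G(-\gamma\zeta)$. Since $\mathsf G$ is nonexpansive and the frames are independent and centered,
$$\mathbb E\|x^*-x^\circ\|^2\le\gamma^2\,\mathbb E\|\zeta\|^2\le\gamma^2L^2/b.\tag{5}$$

*What the method learns.* Consider an auxiliary run, with the same random seed, in which the $k$th call to block $i$ is answered using $g_{i,k}$. Its estimate $\tilde x$ is independent of $e$.

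In this run, the argument of the $k$th call to block $i$ is a function of the seed, the frames of the other blocks, and $e_{i,1},\dots,e_{i,k-1}$. We take the argument to be zero if the call is never made. Conditionally on these variables, each $e_{i,l}$ with $k\le l\le r+1$ is uniform on the unit sphere of a subspace of dimension at least $m:=\lfloor n/2\rfloor-r$. For such a vector $e'$ and any fixed $a$, the spherical cap bound [19] gives
$$\mathbb P\big(|\langle a,e'\rangle|>\delta\|a\|\big)\le2\exp(-m\delta^2/2).$$

Take $\delta\le\delta_0$, with $\delta_0$ from Lemma 1 below. Outside an event of probability at most
$$p:=2\big(br(r+1)+1\big)\exp(-m\delta^2/2),$$
every auxiliary call satisfies the hypothesis of Lemma 1, and also $|\langle\tilde x,e\rangle|\le\delta\|\tilde x\|$. By induction on the calls, the true and auxiliary runs then coincide. In particular $\hat x=\tilde x$, and so $\|\hat x-x^\circ\|^2\ge(1-\delta^2)\gamma^2\beta^2$.

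Combining this with (3) and (5), we obtain for $p<1$
$$\big(\mathbb E\|\mathsf S(\hat v)\|^2\big)^{1/2}\ge\gamma\beta\sqrt{(1-\delta^2)(1-p)}-\frac{\gamma L}{\sqrt b}.$$
The expectation includes the random instance, so the worst case is at least as large. Finally, $\gamma^2\beta^2\to\Phi_r$ as $\mu\uparrow\lambda$. Choose $\mu$ close to $\lambda$, then $\delta$ small, and then $C$ large. ∎

#### 2) A Lemma Used in the Proof

**Lemma 1.** *There is $\delta_0>0$, depending only on $r$, $\gamma/\lambda$, and $\mu/\lambda$, with the following property. Let $k\le r$, $\tau\ge\lambda$, and $\delta\le\delta_0$. Let $w_\perp$ be the component of $w$ orthogonal to $e_{i,1},\dots,e_{i,k-1}$. If $|\langle w_\perp,e_{i,l}\rangle|\le\delta\|w_\perp\|$ for $k\le l\le r+1$, then*
$$\mathrm{prox}_{\tau g_i}(w)=\mathrm{prox}_{\tau g_{i,k}}(w).$$

*Proof.* Take
$$\delta_0:=\min\Big\{\frac12,\ \frac{(1/\mu-1/\lambda)\min_l\omega_l^2}{4L\max_l\omega_l}\Big\},$$
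and drop the index $i$ from $F_{i,k}$ and $e_{i,l}$. By Moreau's identity, $\mathrm{prox}_{\tau g_{i,k}}(w)=w-\tau u$, where $u$ minimizes $F_k(u)+\frac\tau2\|u-w/\tau\|^2$ over $\|u\|\le L$. The optimality condition reads
$$\tau'u=w-\sum_{l\le k}\alpha_l\omega_le_l.$$
Here $\alpha$ is a probability vector, and $\tau'\ge\tau$ includes the multiplier of the ball constraint.

The component of $u$ orthogonal to $e_1,\dots,e_k$ has norm at least $\sqrt{1-\delta^2}\,\|w_\perp\|/\tau'$. Hence $\|w_\perp\|/\tau'\le2L$, and so
$$\langle e_k,u\rangle\ge-\omega_k/\lambda-2\delta L,\qquad\langle e_l,u\rangle\le2\delta L\quad(l>k).$$
At $u$, the $k$th affine piece is therefore at least
$$H_{k+1}+\omega_k^2(1/\mu-1/\lambda)-2\delta L\omega_k,$$
while each piece $l>k$ is at most $H_{k+1}+2\delta L\omega_l$. The choice of $\delta_0$ gives $F_{r+1}(u)=F_k(u)$. Since $F_{r+1}\ge F_k$ everywhere, $u$ also solves the problem with $F_{r+1}$ in place of $F_k$. ∎

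### B. Analysis of Corrected IPA

#### 1) Proof of Theorem 2

We derive an inequality that holds for all $v$ simultaneously, and then substitute $v=\hat v$. Write $S:=\mathsf S(v)$ and $p:=v-S$, so that $\|p\|\le R+\gamma L$. Take $z'$ and $u'$ from (2).

*The outer iteration.* The updates give $s^{k-1}=-\mathsf N(v^{k-1})$ and $x^{k-1}-z^k=v^{k-1}-v^k$. Put
$$d:=v^{k-1}-v^k-S,\qquad X:=\mathsf Dv^{k-1}-\mathsf Dv,\qquad A:=\mathsf Nv^{k-1}-\mathsf Nv.$$
Then
$$z^k-z'=X-d,\qquad \gamma(u^k-u')=d-A+\sqrt t\,(z^{k-1}-z^k).$$
Since $\langle X,A\rangle\ge0$ and $X+A-d=v^k-p$,
$$\begin{aligned}\langle X-d,d-A\rangle&\le\langle v^k-p,d\rangle\\&\le\tfrac12\|v^{k-1}-p\|^2-\tfrac12\|v^k-p\|^2-\langle v^k-v,S\rangle-\|S\|^2.\end{aligned}$$
Lemma 2 below gives $\|u^k-u'\|\le2L$. Young's inequality then yields
$$\begin{aligned}&\sqrt t\,\langle z^k-z',z^{k-1}-z^k\rangle+\gamma\langle z^{k-1}-z^k,u^k-u'\rangle\\&\qquad\le\frac{\sqrt t}2\big(\|z^{k-1}-z'\|^2-\|z^k-z'\|^2\big)+\frac{2\gamma^2L^2}{\sqrt t}.\end{aligned}$$
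The left sides of the last two displays sum to $\gamma\langle z^{k-1}-z',u^k-u'\rangle$. Averaging over $k$ gives
$$\|S\|^2+\langle\bar v-v,S\rangle+\frac\gamma t\sum_{k=1}^t\langle z^{k-1}-z',u^k-u'\rangle\le\frac{(R+\gamma L)^2}{2t}+\frac{\|z'\|^2+4\gamma^2L^2}{2\sqrt t}.\tag{6}$$

*The probes.* Let $\tilde u^k$ and $\tilde q^k$ be the conditional means of $u^k$ and $q^k$ given the past, and let $\tilde q:=\frac1t\sum_k\tilde q^k$. Write $u'=\frac1b\sum_iw_i$ with $w_i\in\partial g_i(z')$. Averaging Lemma 2 over $i$ and $k$ and applying Jensen's inequality gives
$$\frac\gamma t\sum_k\langle z^{k-1}-z',\tilde u^k-u'\rangle\ge c\gamma^2\big(\|\tilde q-u'\|^2-L^2\big).\tag{7}$$
Both $\|\tilde q-u'\|$ and $\|\bar q-u'\|$ are at most $3L$. Also, $\gamma(\bar q-u')=\mathsf Nv+\gamma\bar q-S$ by (2). Hence
$$\gamma^2\|\tilde q-u'\|^2\ge\|S\|^2-2\langle\mathsf Nv+\gamma\bar q,S\rangle-6\gamma^2L\|\bar q-\tilde q\|.\tag{8}$$

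*The sampling error.* Define
$$\xi:=\frac1t\sum_k(u^k-\tilde u^k),\qquad M:=\frac1t\sum_k\langle z^{k-1},u^k-\tilde u^k\rangle.$$
These variables do not depend on $v$. Since the summands are martingale differences,
$$\mathbb EM=0,\qquad\mathbb E\|\xi\|^2\le L^2/t,\qquad\mathbb E\|\bar q-\tilde q\|\le2L/\sqrt t.$$
Combining (6)–(8) gives
$$\begin{aligned}(1+c)\|S\|^2\le{}&c\gamma^2L^2+\langle\eta(v),S\rangle-\gamma M+\gamma\langle z',\xi\rangle+6c\gamma^2L\|\bar q-\tilde q\|\\&+\frac{(R+\gamma L)^2}{2t}+\frac{\|z'\|^2+4\gamma^2L^2}{2\sqrt t}.\end{aligned}$$

Now set $v=\hat v$. We have $\|z'\|^2\le2R^2+2\|S\|^2$, as well as
$$\langle\eta(\hat v),S\rangle\le\frac{R^2/4+\|S\|^2}{\sqrt t},\qquad\gamma\langle z',\xi\rangle\le\frac{\|z'\|^2}{2\sqrt t}+\frac{\sqrt t\,\gamma^2\|\xi\|^2}2.$$
Taking expectations and using $\gamma L\le R/2$, we obtain
$$\Big(1+c-\frac3{\sqrt t}\Big)\mathbb E\|S\|^2\le c\gamma^2L^2+\frac{(4+3c)R^2}{\sqrt t}.$$
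Dividing by $1+c$ shows that $(1-3/\sqrt t)\,\mathbb E\|S\|^2\le\Phi_r+4R^2/\sqrt t$. For $t\ge36$, we have $(1-3/\sqrt t)^{-1}\le1+6/\sqrt t\le2$. The claim follows because $\Phi_r\le R^2/4$. ∎

#### 2) A Lemma Used in the Proof

The following is the standard potential argument for Güler's method [12], [13], with its final distance term retained.

**Lemma 2.** *Let $(u,q)=\mathrm{Probe}(i,z)$. For every $z'$ and every $w\in\partial g_i(z')$,*
$$\langle z-z',u-w\rangle\ge c\gamma\big(\|q-w\|^2-L^2\big).$$
*Moreover, $\|u\|\le L$ and $\|q\|\le2L$.*

*Proof.* Let $F:=g_i^*-\langle\cdot,z\rangle$, shifted by a constant so that $F(w)=0$. We have $u_j\in\partial g_i(z+d_j)$, so $\|u_j\|\le L$ and $d_j\in\partial F(u_j)$. Omitting terms multiplied by $\theta_0=0$, convexity gives
$$\begin{aligned}\theta_j^2F(u_j)-\theta_{j-1}^2F(u_{j-1})&\le\langle d_j,\theta_j^2u_j-\theta_{j-1}^2u_{j-1}-\theta_jw\rangle\\&=\theta_j\langle d_j,q_{j-1}-w\rangle-\theta_j^2\|d_j\|^2/\lambda\\&=\tfrac\lambda4\big(\|q_{j-1}-w\|^2-\|q_j-w\|^2\big).\end{aligned}$$
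Summing yields $F(u)\le c\gamma(\|w\|^2-\|q-w\|^2)$. Since $z'-z\in\partial F(w)$, we also have $F(u)\ge\langle z'-z,u-w\rangle$. This proves the inequality. Taking $z'=z$ gives $\|q-w\|\le L$, and hence $\|q\|\le2L$. ∎

#### 3) Proof of Corollary 1

By (2), the default output $0$ has squared residual at most $(R+\gamma L)^2$.

(a) Theorem 1 gives the lower bound. For the upper bound, draw the indices of Algorithm 2 in advance with $t=\lfloor b^{2/5}\rfloor$, and output $0$ if an index repeats. This is an $r$-call method. A repeat has probability at most $t^2/b$, so the error is at most $\Phi_r+O(R^2b^{-1/5})$.

(b) The probability that some index occurs $r+1$ times is at most $t^{r+1}/b^r\to0$. Outputting $0$ on this event turns any sampled method into an $r$-call method and increases its error by $o(1)$. This proves the lower bound.

For the upper bound, fix $K\ge36$ and take $K$ consecutive segments of $\ell=\lfloor t/K\rfloor$ iterations. Each segment performs one step of Algorithm 2 with horizon $K$. It advances a separate copy of Probe for each block that appears, and uses the first copy to finish.

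The number of blocks appearing at least $r$ times in a segment has mean at least
$$b\binom\ell rb^{-r}(1-1/b)^{\ell-r}\to\infty.$$
The corresponding indicators are negatively correlated [20], so Chebyshev's inequality shows that every segment succeeds with probability tending to one. Output $0$ otherwise. Conditionally on success, the selected indices are independent and uniform by symmetry. Apply Theorem 2, let $b\to\infty$, and then let $K\to\infty$. ∎

### C. Indistinguishable Blocks for $r\le n/2$

#### 1) Proof of Theorem 3(a)

*A family of blocks.* Let
$$\phi(w):=\begin{cases}\|w\|^2/4,&\|w\|\le\gamma L,\\ \gamma L\|w\|/2-\gamma^2L^2/4,&\|w\|>\gamma L.\end{cases}$$
Let $\chi$ be smooth, equal to one near the origin, and compactly supported in $\{\|w\|<\gamma L\}$. For a symmetric matrix $B$ of size $n+1$, write $\hat w:=(w,1)$ and set
$$f_B(w):=\tfrac12\|w\|^2-\phi(w)+\tfrac12\chi(w)\,\hat w^{\mathsf T}B\hat w,\qquad g_B:=\frac{f_B^*-\frac12\|\cdot\|^2}{\gamma}.$$

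For all sufficiently small $B$, the function $f_B$ is $\frac14$-strongly convex, $\nabla f_B$ is 1-Lipschitz, and $\|w-\nabla f_B(w)\|\le\gamma L$. Thus $g_B$ is convex and differentiable, and $x=\nabla f_B(w)$ is equivalent to $w=x+\gamma\nabla g_B(x)$. It follows that $g_B$ is $L$-Lipschitz and that $\mathrm{prox}_{\gamma g_B}=\nabla f_B$. In particular, a call at $w$ depends on $B$ only through $B\hat w$.

*Two populations.* Consider the differential operator
$$\Omega:=\det\Big(\frac{1+\delta_{jk}}2\,\frac{\partial}{\partial B_{jk}}\Big)_{j,k=1}^{n+1},$$
where $\delta_{jk}$ is the Kronecker symbol. For symmetric $M$, it satisfies $\Omega\,e^{\mathrm{tr}(MB)}=\det(M)\,e^{\mathrm{tr}(MB)}$.

Let $\pi$ be a smooth probability density supported in a small neighborhood of $B=0$, and put $\nu:=\Omega\pi$. The Fourier transform of $\nu$ is a nonzero multiple of $\det(M)\hat\pi(M)$. Hence $\nu\ne0$ and $\int\nu=0$. Let $P_+$ and $P_-$ be the positive and negative parts of $\nu$, normalized to probability measures. Set $\bar g_\pm:=\mathbb E_{P_\pm}g_B$.

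*Their averages differ.* The function $\bar g_+(x)-\bar g_-(x)$ is a fixed nonzero multiple of $\int f_B^*(x)\nu(B)\,dB$. If $\|x\|>2\gamma L$, the maximizer defining $f_0^*(x)$ lies outside the support of $\chi$. Then $f_B^*(x)=f_0^*(x)$, and the difference is zero.

We claim that the difference is nonzero at $x=0$. Write $B=\begin{pmatrix}B'&y\\y^{\mathsf T}&d\end{pmatrix}$. For small $B$, the minimizer of $f_B$ lies where $\chi=1$, so
$$f_B^*(0)=y^{\mathsf T}(I+2B')^{-1}y-d/2.$$
At $B=0$, the operator $\Omega$ sees only the Taylor term of degree $n+1$, which is $(-2)^{n-1}y^{\mathsf T}(B')^{n-1}y$.

Identify a monomial in the entries of $B$ with a multigraph on $n+1$ vertices. The monomials of $y^{\mathsf T}(B')^{n-1}y$ have positive coefficients and come from closed walks. They include every Hamiltonian cycle. The monomials of the determinant come from permutations. The monomials common to both are therefore exactly the Hamiltonian cycles, and all of these have sign $(-1)^n$ in the determinant. No cancellation occurs, so $\Omega[f_B^*(0)]\ne0$ at $B=0$.

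If the support of $\pi$ is small enough, integration by parts now gives
$$\int f_B^*(0)\,\nu(B)\,dB=(-1)^{n+1}\int\Omega[f_B^*(0)]\,\pi(B)\,dB\ne0.$$
Thus $\bar g_+-\bar g_-$ is not constant, and the proximal operators of $\gamma\bar g_+$ and $\gamma\bar g_-$ differ at some point. After translating all blocks by this point, we may assume that $x_\pm:=\mathrm{prox}_{\gamma\bar g_\pm}(0)$ are distinct.

*The lower bound.* Draw $B_1,\dots,B_b$ independently, either all from $P_+$ or all from $P_-$. Use the blocks $g_{B_i}$ and the denoiser $\mathsf D_0$. Conditionally on the seed and the other blocks, an $r$-call method accesses $B_i$ through at most $r$ adaptive matrix-vector products. By Lemma 3 below, changing the law of $B_i$ from $P_+$ to $P_-$ leaves the law of $\hat x$ unchanged. Changing the blocks one at a time shows that $\hat x$ has the same law in both experiments.

In either experiment, $x_\pm=\mathsf G\big(\gamma\nabla g(x_\pm)-\gamma\nabla\bar g_\pm(x_\pm)\big)$. Hence $\mathbb E\|x^*-x_\pm\|^2\le\gamma^2L^2/b$. By (3) and the triangle inequality,
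$$\mathcal E_r(n,b,\{\gamma\})^{1/2}\ge\tfrac12\|x_+-x_-\|-\frac{\gamma L}{\sqrt b}.$$
The first term is positive and independent of $b$. ∎

#### 2) A Lemma Used in the Proof

**Lemma 3.** *If $2r\le n$, the answers to $r$ adaptively chosen products with $B$ have the same joint law under $P_+$ and $P_-$.*

*Proof.* Let $W$ have $r$ columns. Among symmetric matrices, the orthogonal complement of $\{B:BW=0\}$ consists of the matrices $XW^{\mathsf T}+WX^{\mathsf T}$. These have rank at most $2r<n+1$, so $\hat\nu$ vanishes on this complement. The integrals of $\nu$ over the translates of $\{B:BW=0\}$ thus form a continuous, compactly supported function whose Fourier transform is zero. Hence $\nu$ integrates to zero over *every* nonempty affine space $\{B:BW=Y\}$.

Let $\psi$ be a bounded measurable function of the $r$ answers. We claim that $\psi\nu$ integrates to zero over each affine space obtained by fixing the first $j$ answers. For $j=r$, the function $\psi$ is constant on that space, so the claim was just proved. For $j<r$, the next query is constant on that space, and its possible answers divide the space into parallel affine slices. Fubini's theorem reduces the claim to the case $j+1$. The case $j=0$ is the lemma. ∎

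### D. Vanishing Error for $r>n/2$

Let $\mathcal C$ be the set of convex $L$-Lipschitz functions $h$ on $\mathbb R^n$ with $h(0)=0$. It is compact and metrizable under locally uniform convergence, and $\mathsf G_h(w):=\mathrm{prox}_{\gamma h}(w)$ is continuous in $(h,w)$. An *$r$-point statistic* is a function
$$h\mapsto\psi\big(\mathsf G_h(w_1),\dots,\mathsf G_h(w_r)\big),$$
where the points $w_j$ are fixed and $\psi$ is continuous. Every such statistic is continuous and bounded on $\mathcal C$.

#### 1) Proof of Theorem 3(b)

Subtracting constants, we may assume that $g_i\in\mathcal C$. Fix $\varepsilon>0$ and a finite $(\varepsilon/L)$-net $\mathcal X$ of the ball of radius $4R$.

By Lemma 4 below and the Hahn–Banach and Riesz theorems, each evaluation $h\mapsto h(x)$ lies in the uniformly closed span of the $r$-point statistics. For each $x\in\mathcal X$, choose a finite sum of statistics that approximates $h(x)$ within $\varepsilon$ on all of $\mathcal C$.

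Use a random permutation to assign a disjoint group of $K$ blocks to each of these finitely many statistics. Estimate its mean over all blocks by its mean over that group. Each block is called at most $r$ times. By Chebyshev's inequality, $K$ can be chosen independently of $b$ and of the instance so that, with probability at least $1-\varepsilon$, all values $g(x)$ with $x\in\mathcal X$ are estimated within $2\varepsilon$. The assignment is possible for all large $b$.

Fix a finite $\varepsilon$-net of $\mathcal C$ for the uniform distance on the same ball. Let $\hat g$ be the member with the smallest maximum deviation from the estimates. On the event above, this deviation is at most $3\varepsilon$. Thus $|\hat g-g|\le5\varepsilon$ on $\mathcal X$, and $|\hat g-g|\le7\varepsilon$ on the ball.

Run PnP-ADMM for $\hat g$ from $v^0=0$, which needs no further block calls. Its operator $\hat{\mathsf S}$ is firmly nonexpansive [1, Appendix C]. By (2), its zeros and all iterates have norm at most $R+\gamma L$. Hence $\sum_k\|\hat{\mathsf S}(v^k)\|^2\le(R+\gamma L)^2$. A bounded number of iterations therefore produces an iterate $\hat v$ with $\|\hat{\mathsf S}(\hat v)\|^2\le\varepsilon$.

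Let $w:=2\mathsf D(\hat v)-\hat v$. Both $\mathsf G(w)$ and $\mathsf G_{\hat g}(w)$ have norm at most $3R+2\gamma L\le4R$. Adding the strong convexity inequalities of the two proximal problems gives, on the event above,
$$\|\mathsf S(\hat v)-\hat{\mathsf S}(\hat v)\|^2=\|\mathsf G(w)-\mathsf G_{\hat g}(w)\|^2\le14\gamma\varepsilon.$$
Off that event, this quantity is at most $4\gamma^2L^2$. Thus
$$\mathbb E\|\mathsf S(\hat v)\|^2\le(2+28\gamma+8\gamma^2L^2)\,\varepsilon$$
for every instance. Since $\varepsilon$ is arbitrary, the proof is complete. ∎

#### 2) A Lemma Used in the Proof

**Lemma 4.** *Let $2r>n$. If a finite signed Borel measure $\nu$ on $\mathcal C$ integrates every $r$-point statistic to zero, then $\bar h(x):=\int h(x)\,d\nu(h)$ vanishes identically.*

*Proof.* Constants are statistics, so $\nu(\mathcal C)=0$.

*Step 1: polynomials in the Jacobian.* The map $\mathsf G_h$ is a 1-Lipschitz gradient of a convex function. By Rademacher's theorem, it has a symmetric Jacobian $0\preceq J_h(w)\preceq I$ for almost every $w$. By Fubini's theorem, for almost every $w$ this holds for $|\nu|$-almost every $h$. Fix such a $w$ and write $J=J_h(w)$.

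Use the $r$ points $w,w+sp_1,\dots,w+sp_{r-1}$, form difference quotients, and let $s\to0$. Dominated convergence shows that $\nu$ annihilates every continuous function of
$$\big(\mathsf G_h(w),Jp_1,\dots,Jp_{r-1}\big),$$
for any fixed vectors $p_j$.

Let $k\le2r-2$ and $a_1,\dots,a_k\in\mathbb R^n$. Choose $t_l>0$ for odd $l$ and $t_l<0$ for even $l$. Pairing consecutive terms expresses $\sum_lt_la_l^{\mathsf T}Ja_l$ as a sum of at most $r-1$ terms
$$p^{\mathsf T}Jp-q^{\mathsf T}Jq=(p+q)^{\mathsf T}J(p-q),$$
with $q=0$ for an unpaired term. Each of these involves one product with $J$. Hence, for every continuous $\psi$,
$$\int\psi(\mathsf G_h(w))\Big(\sum_{l=1}^kt_la_l^{\mathsf T}Ja_l\Big)^kd\nu(h)=0.$$

This polynomial in $(t_l)$ vanishes on an open set, so its coefficient of $t_1\cdots t_k$ is zero. The maps $J\mapsto a^{\mathsf T}Ja$ span the linear functionals on symmetric matrices. It follows that
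$$\int\psi(\mathsf G_h(w))\,Q(J_h(w))\,d\nu(h)=0\tag{9}$$
for every polynomial $Q$ of degree at most $2r-2$. Since $n-1\le2r-2$, this includes the entries of the adjugate $\mathrm{adj}\,J$.

*Step 2: the Hessian of $\bar h$.* For every $h\in\mathcal C$ and every smooth, compactly supported $\psi$, we have
$$\begin{aligned}\int\big(x_j+\gamma\partial_jh(x)\big)\,\partial_l\psi(x)\,dx&=\int w_j\,(\partial_l\psi)(\mathsf G_h(w))\det J_h(w)\,dw\\&=-\int\psi(\mathsf G_h(w))\,[\mathrm{adj}\,J_h(w)]_{jl}\,dw.\end{aligned}\tag{10}$$
The first equality is the area formula for Lipschitz maps [21], since almost every $x$ has the unique preimage $x+\gamma\nabla h(x)$. The second is integration by parts using the Piola identity [22] in the form
$$\sum_m\partial_m\big(\psi(\mathsf G_h)\,[\mathrm{adj}\,J_h]_{ml}\big)=(\partial_l\psi)(\mathsf G_h)\det J_h.$$
This identity extends from smooth maps to Lipschitz maps, in the sense of distributions, by mollification and bounded convergence.

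Because $\|w-\mathsf G_h(w)\|\le\gamma L$, the integrands in (10) are uniformly bounded and supported in a compact set independent of $h$. Integrating (10) against $\nu$ and using (9) gives $\int\partial_j\bar h\,\partial_l\psi\,dx=0$ for all $j$, $l$, and $\psi$. Hence $\bar h$ is affine.

*Step 3: the linear part.* The Moreau envelope $h_\gamma$ has gradient $(w-\mathsf G_h(w))/\gamma$, whose coordinates are one-point statistics. Therefore $\int h_\gamma\,d\nu$ is constant. Since $|h-h_\gamma|\le\gamma L^2/2$, the affine function $\bar h$ is bounded. As $\bar h(0)=0$, it vanishes identically. ∎
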